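\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Polynomial Communication Lower Bounds for\\ Bayesian Agreement on Three or More Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Bayesian predictors who see different features of an example can exchange messages until their
class probabilities differ by at most $\varepsilon$. Aaronson showed that, for one probability,
$O(1/\varepsilon^2)$ bits achieve this with constant success probability and that
$\Omega(\log(1/\varepsilon))$ bits can be necessary. He asked whether some prior forces every
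protocol to use a number of bits polynomial in $1/\varepsilon$. We show that the answer is yes as
soon as the label takes three values. For every fixed number $k \ge 4$ of labels the lower bound is
$\varepsilon^{-1+10/(k+7)}$ up to a logarithmic factor, and for three labels the exponent is $1/12$.
The bounds allow any number of rounds, public and private coins, and any fixed positive success
probability. In the hard prior, each agent holds lists of candidates for the other's entire input,
of geometrically growing lengths, and a hard instance of integer comparison hides whose lists
contain the truth. New information from one agent brings new candidates into play and perturbs the
posterior of the other. We prove that a short conversation cannot prepare for this perturbation, so
the agent who receives the last substantial information disagrees with the one who sent it. The
case of two labels, in which the question was first stated, is not settled here.
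\end{abstract}

\section{Introduction}
\label{sec:intro}

A model that reads a scan and a clinician who has examined the patient will usually assign different
probabilities to the possible diagnoses. Neither can hand over everything they know, but they can
exchange short messages and update. If they are Bayesians with a common prior, they cannot hold
different posteriors that are common knowledge \citep{aumann1976}, and announcing posteriors in turn
makes them agree \citep{geanakoplos1982}. \citet{aaronson2005} proved that approximate agreement has
a cost independent of the amount of private information: $O(1/(\delta\varepsilon^2))$ bits bring two
expectations of a bounded variable within $\varepsilon$ with probability $1-\delta$. This theorem is
the basis of recent protocols for collaborative prediction, which cover vector-valued predictions
and weaken the assumption of Bayesian rationality \citep{collina2025tractable,collina2025collab}.

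Much less is known about how many bits are necessary. When the quantity to be predicted is the
average of two independent uniform numbers, one held by each agent, each must reveal about
$\log_2(1/\varepsilon)$ bits \citep[Proposition~3]{aaronson2005}. We know of no published lower
bound for general protocols that grows faster in $1/\varepsilon$. Aaronson asked whether there is a
prior on which every protocol needs polynomially many bits
\citep[Section~3.2, question~(3)]{aaronson2005}.

The difficulty is that the agents need not compute anything. Any common value will do, and they may
reach it by withholding information as well as by revealing it. Aaronson gave priors on which
announcing posteriors takes almost $1/\varepsilon^2$ messages, and showed that a protocol with
deliberately weakened messages can do better. A general lower bound has to rule out every such
device, including early messages that fix in advance how the speaker will react to later ones.

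We prove such a bound for classification with $k \ge 3$ labels. For $k \ge 4$ and
$m = \lfloor k/2 \rfloor - 1$, agreeing within $\varepsilon$ with any fixed positive probability
can require
\[
  \Omega\Bigl(\bigl(\varepsilon \log(1/\varepsilon)\bigr)^{-m/(m+5)}\Bigr)
\]
bits. For $k = 3$ the bound is $\Omega((\varepsilon\log^2(1/\varepsilon))^{-1/12})$
(Theorem~\ref{thm:main}).

Section~\ref{sec:prior} builds the prior. Each agent holds $J$ lists, of lengths $1, 2, 4, \dots$,
of candidates for the other's input, and every candidate carries a random mark that shifts the label
distribution. Finite inputs cannot contain each other, so each input has a rank and lists only
inputs of lower rank. The true input of the lower agent is an entry in a list of the higher one. The
ranks come from a distribution on which integer comparison is hard, so after a short conversation
both agents must still take their own lists seriously. Agreement then forces a weighted average of
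each agent's marks into a small window (Lemma~\ref{lem:window}).

Section~\ref{sec:late} shows that both averages cannot be in their windows. When Bob has revealed
$j$ bits about his input, a few candidates survive in Alice's list of length $2^j$, and their marks
move her posterior by about $1/J$. When he reveals more, other candidates take over. Alice can
prepare for roughly as many of Bob's possible continuations as she has sent bits, and no more. To
correct the perturbation afterwards she must reveal substantial information herself, which perturbs
Bob. We make this precise at the last moment from which one agent still has much to reveal
(Proposition~\ref{prop:late}). Section~\ref{sec:bounds} combines the two parts.

\emph{Contributions.} Apart from standard facts such as the minimax theorem and Ville's inequality,
the only result we import is that integer comparison has unbounded randomised communication
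complexity.
\begin{enumerate}
  \item \emph{A polynomial lower bound.} We answer Aaronson's question for every number of labels
  from three upwards, at every fixed success probability. The bound also applies to the expected
  length of a conversation, and to agreement on the probabilities of two events
  (Corollary~\ref{cor:variants}).
  \item \emph{An exponent that tends to one.} For every $\theta < 1$, a number of labels that
  depends only on $\theta$ forces $\Omega(\varepsilon^{-\theta})$ bits.
  \item \emph{A method for general protocols.} Lemma~\ref{lem:replica} limits how far early messages
  can anticipate later ones, with no restriction on rounds or on private randomness.
\end{enumerate}

\emph{What the bound is about.} It concerns two agents whose opinions are their exact posteriors
given their inputs and the whole transcript. It is a worst case over finite priors, and the prior
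depends on $\varepsilon$. Aaronson stated his question for a single expectation, which corresponds
to two labels. Our proof needs a third label, for a reason explained in
Section~\ref{sec:limitations}.

Section~\ref{sec:setup} fixes the model. The results are stated in
Sections~\ref{sec:prior}--\ref{sec:bounds} and proved in
Appendices~\ref{app:prior}--\ref{app:bounds}. Related work, limitations and a conclusion follow in
Sections~\ref{sec:related}--\ref{sec:conclusion}.

\section{Setup}
\label{sec:setup}

\emph{Priors and agreement.} A \emph{prior} $P$ is a finitely supported law of $(x, y, O)$. Alice
sees $x$, Bob sees $y$, and neither sees the label $O \in \{1, \dots, k\}$. After a conversation
with transcript $\pi$, their posteriors are the probability vectors
\[
  p_A(x,\pi) = P(O = \cdot \mid x, \pi), \qquad p_B(y,\pi) = P(O = \cdot \mid y, \pi).
\]
On pairs of probability zero we set the posterior equal to the marginal law of $O$. The agents
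\emph{$\varepsilon$-agree} if $\lVert p_A - p_B \rVert_\infty \le \varepsilon$. A lower bound for
this norm also holds for total variation and Euclidean distance.

\emph{Protocols.} A \emph{$c$-bit protocol} is a binary tree of depth $c$. Each internal node
belongs to one agent, who sends a bit whose law depends on the node and on that agent's input. The
protocol may depend on the prior. Shorter conversations are padded with constant bits. This
definition covers private coins: given an agent's input and the transcript, that agent's coins are
independent of the other input and of the label, so they do not affect the posterior. Public coins
are independent of $(x,y,O)$ and are part of the transcript. Conditioning on them gives a protocol
as above, so it suffices to treat protocols without them.

For a node $v$, let $\alpha_v(x)$ be the product of the probabilities of Alice's bits on the path to
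$v$, and let $\beta_v(y)$ be the same product for Bob. On inputs $(x,y)$ the protocol reaches $v$
with probability $\alpha_v(x)\beta_v(y)$. Hence, summing over the leaves $\pi$ below $v$,
\begin{equation}
  \sum_{\pi \succeq v} \alpha_\pi(x)\beta_\pi(y) = \alpha_v(x)\beta_v(y).
  \label{eq:tree}
\end{equation}
We write $\pi_u$ for the prefix of $\pi$ of length $u$, and $\lvert v \rvert$ for the depth of $v$.

\emph{Parameters.} Fix $k \ge 3$, $m = \max\{1, \lfloor k/2 \rfloor - 1\}$, an error level
$\gamma \in (0, \tfrac12)$, a budget $c$ and an integer $J \ge 24c/\gamma$. Put
\begin{gather*}
  \xi = \frac{\gamma}{c}, \qquad K = \frac{32c}{\xi}, \qquad L = \frac{K}{\xi^2}, \qquad
  p = \frac{\xi}{8L} = \frac{\gamma^4}{256\,c^5}, \\
  \Lambda = \frac{1 + 2\log(1/p)}{\gamma}, \qquad \eta = \frac{p^{1/m}}{4J\Lambda}, \qquad
  \Delta = \frac{12c}{J} \le \frac{\gamma}{2}.
\end{gather*}
Here $K$ and $L$ are thresholds for likelihood ratios, $\eta$ is the radius of the window, and
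$\Delta$ is a sampling error. Logarithms are natural unless a base is shown. We assume throughout
that $c$ is large enough, in terms of $\gamma$ alone, that
\begin{equation}
  2^c > \max\{2/(\gamma\xi),\; \Lambda/\gamma\}.
  \label{eq:large}
\end{equation}

\section{A Prior That Hides Its Correlation}
\label{sec:prior}

This section defines the hard prior and reduces agreement under it to a statement about independent
inputs. The proofs are in Appendix~\ref{app:prior}.

\subsection{Ranks and Lists}

\begin{lemma}[Ranks that cannot be compared]
\label{lem:ranks}
There are $N$ and a law $Q$ on pairs $(s,t) \in \{1,\dots,N\}^2$ with $s \ne t$ such that the
following holds. For every protocol of at most $2c$ bits in which Alice holds $s$ and Bob holds $t$,
and every set $F$ of transcripts,
\[
  \bigl\lvert \Pr(\pi \in F,\ s > t) - \Pr(\pi \in F,\ s < t) \bigr\rvert \le \gamma .
\]
\end{lemma}

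We call $s$ and $t$ the \emph{ranks} of Alice and Bob, and the agent with the larger rank
\emph{high}. Let $q(s) = Q(s > t \mid s)$, taken to be zero if $s$ has probability zero.

\emph{Inputs.} Let $I$ be the disjoint union of index sets $I_0, \dots, I_{J-1}$ with
$\lvert I_j \rvert = 2^j$. An index $e \in I_j$ has weight $\omega_e = 1/(J2^j)$, so the weights sum
to one. Partition $[-1,1]$ into equal intervals of length at most $\eta$. A \emph{mark} is a vector
of $m$ independent coordinates, each uniform on the midpoints of these intervals.

We define laws $\mu_s$ of Alice's input and $\nu_t$ of Bob's input together, by induction on the
rank. If $q(s) > 0$, let
\[
  \nu^{\downarrow}_s = \sum_{t < s} Q(t \mid s,\ s > t)\, \nu_t .
\]
An input $x \sim \mu_s$ consists of the rank $s$ and the entries $(y_e, \sigma_e)_{e \in I}$, where
the \emph{candidates} $y_e \sim \nu^\downarrow_s$ and the marks $\sigma_e$ are all independent. If
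$q(s) = 0$, the input is the rank alone. The laws $\nu_t$ are defined in the same way with the
agents exchanged. Candidates have smaller rank than the input that lists them, so the induction is
well founded and all supports are finite. We write $\bar x = (s, (y_e)_{e \in I})$ for $x$ without
its own marks.

\emph{The prior.} The label depends on a vector $\varphi \in [-1,1]^{k-1}$ with two blocks
$\varphi^A, \varphi^B$ of $m$ coordinates each. If $k \ge 4$ there is a further coordinate
$\varphi^0 = \mathbf{1}\{\text{Alice is high}\}$, and any remaining coordinate is zero. The prior
$P$ is sampled as follows.
\begin{enumerate}
  \item Draw from $Q$ which agent is high, and that agent's rank.
  \item If Alice is high with rank $s$, draw $x \sim \mu_s$ and an index $e$ with probability
  $\omega_e$. Set $y = y_e$, $\varphi^A = \sigma_e$ and $\varphi^B = 0$. If Bob is high, do the same
  with the agents and the two blocks exchanged.
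  \item Let $O = i$ with probability $1/k + \varphi_i/k^2$ for $i < k$, and $O = k$ otherwise.
\end{enumerate}
We compare $P$ with the law $P_0$ of inputs that draws $(s,t) \sim Q$ and then $x \sim \mu_s$ and
$y \sim \nu_t$ independently. Under both laws, Alice's input has law $\mu_s$ given her rank and
given which agent is high. So the pair formed by $x$ and the identity of the high agent has the same
law under $P$ and $P_0$, and likewise for $y$. The functions $p_A$ and $p_B$ always denote
posteriors under $P$, even when the inputs are drawn from $P_0$.

\subsection{From Posteriors to List Averages}

Most of the weight lies on lists much longer than $2^{2c}$, and a short protocol cannot tell a
random entry of such a list from a new sample.

\begin{lemma}[Long lists look like fresh samples]
\label{lem:sampling}
Fix a protocol of at most $2c$ bits and a rank $s$ with $q(s) > 0$, and let
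$B_\pi = \E_{\nu^\downarrow_s}\beta_\pi$. For $x \sim \mu_s$,
\[
  \E \sum_\pi \alpha_\pi(x) \Bigl\lvert \sum_e \omega_e \beta_\pi(y_e) - B_\pi \Bigr\rvert
  \le \Delta, \qquad
  \E \sum_\pi \alpha_\pi(x) \Bigl\lvert \sum_e \omega_e \beta_\pi(y_e)\sigma_{e,1} \Bigr\rvert
  \le \Delta .
\]
Moreover, the laws of the transcript satisfy $\sum_\pi \lvert P(\pi) - P_0(\pi) \rvert \le \Delta$.
\end{lemma}

The short lists still affect the posteriors. For Alice's rank $s$, put
$B_v = \E_{\nu^\downarrow_s}\beta_v$ and, when $B_v > 0$, put $b_v = \beta_v / B_v$. Her \emph{list
average} and its total weight are
\[
  S_\pi(x) = \sum_{e \in I} \omega_e\, b_\pi(y_e)\, \sigma_e \in \mathbb{R}^m, \qquad
  T_\pi(\bar x) = \sum_{e \in I} \omega_e\, b_\pi(y_e).
\]
Her posterior mean of $\varphi^A$ is a multiple of $S_\pi(x)$. A \emph{target} is a function
$g(\bar x, y, \pi) \in \mathbb{R}^m$; its arguments do not include Alice's marks. We say that Alice
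\emph{hits} $g$ if
\begin{equation}
  T_\pi(\bar x) \le 2 \quad\text{and}\quad
  \lVert S_\pi(x) - g(\bar x, y, \pi) \rVert_\infty \le \eta .
  \label{eq:hit}
\end{equation}

\begin{lemma}[Agreement forces a hit]
\label{lem:window}
Suppose that $18k^2\varepsilon/\gamma \le \eta$ and, if $k = 3$, that
$4\Delta^2/\gamma^2 \le \eta$. For every $c$-bit protocol there is a target $g$ such that
\[
  P_0\bigl(\text{Alice is high},\ \lVert p_A - p_B \rVert_\infty \le 2\varepsilon,\
  \text{Alice does not hit } g\bigr) \le 4\gamma .
\]
\end{lemma}

With four or more labels, the agents must also agree on who is high, and dividing by that
probability cancels the normalising constant in Bayes' rule. With three labels we show instead that
the normalising constant is nearly a function of the rank and the transcript. This needs a larger
$J$ and accounts for the smaller exponent.

\section{Late Information and Its Price}
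\label{sec:late}

We now show that the agent who stops revealing information first rarely hits any target. The proofs
are in Appendix~\ref{app:late}.

For inputs $x$ and $y$ of ranks $s$ and $t$, let
\[
  a_v(x) = \frac{\alpha_v(x)}{\E_{\mu_s}\alpha_v}, \qquad
  a'_v(y) = \frac{\beta_v(y)}{\E_{\nu_t}\beta_v}.
\]
Under $P_0$ these are the densities of the two inputs at the node $v$, given the ranks. They are
positive along the realised path. The ratio $a_\pi(x)/a_v(x)$ measures how much Alice reveals after
$v$. Define
\[
  \tau_A = \max\{u : a_\pi(x) \ge L\, a_{\pi_u}(x)\}, \qquad
  \tau_B = \max\{u : a'_\pi(y) \ge L\, a'_{\pi_u}(y)\},
\]
where the maximum of the empty set is $-1$. These are not stopping times, but each agent can compute
their own once the conversation is over.

\begin{proposition}[The last listener misses]
\label{prop:late}
Fix a $c$-bit protocol, a target $g$ and a rank $s$ with $q(s) > 0$. If $x \sim \mu_s$ and
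$y \sim \nu^\downarrow_s$ are independent, then
\[
  \Pr(\tau_A \le \tau_B,\ \text{Alice hits } g) \le 8\gamma .
\]
\end{proposition}

For one fixed transcript, a hit is unlikely because a mark with coefficient at least $1/(J\Lambda)$
spreads $S_\pi(x)$ over many windows. This alone is not enough. Alice's earlier messages may have
selected a $2^{-c}$ fraction of her inputs, and that can make any one hit certain. We therefore
continue the conversation independently $2c$ times from the same node, with the same $x$. If she
hits often, she must hit in many nearly independent continuations at once, and too few of her inputs
do so.

To state this, keep the setting of Proposition~\ref{prop:late} and write
$A_v = \E_{\mu_s}\alpha_v$. A \emph{continuation} from $v$ is a pair $z = (y,\pi)$ with
$\pi \succeq v$. Let $\kappa_x$ be its law given $x$ and given that $v$ is reached.

\begin{lemma}[Limited anticipation]
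\label{lem:replica}
Let $v$ be a node of positive probability with $A_v \ge \gamma 2^{-c}$. Let $\cE$ be a set of pairs
$(x,z)$ on which $a_\pi(x) \le L\,a_v(x)$. Suppose that numbers $D_x(z,z') \ge 0$ are given for
$(x,z) \in \cE$ and all continuations $z'$. Call a tuple $(z_1,\dots,z_r)$ \emph{separated for $x$}
if, for every $l$,
\[
  (x,z_l) \in \cE \quad\text{and}\quad \sum_{i \ne l} D_x(z_l, z_i) \le \tfrac12 .
\]
Assume that
\begin{enumerate}
  \item[(i)] for every $r \ge 1$, every fixed tuple of length $r$ is separated for $x \sim \mu_s$
  with probability at most $p^r$;
  \item[(ii)] unless $v$ is the root, $\E_{z' \sim \kappa_x} D_x(z,z') \le 1/K$ for all
  $(x,z) \in \cE$ with $\alpha_v(x) > 0$.
\end{enumerate}
Then $\Pr(\cE \mid v) \le 2\xi$.
\end{lemma}

We apply the lemma twice. The first application shows that Alice cannot arrange for her lists to
contain no influential new candidate. The second shows that, when there is one, she cannot arrange
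for its mark to fit.

\section{Lower Bounds}
\label{sec:bounds}

Lemma~\ref{lem:window} and Proposition~\ref{prop:late} rule out agreement when the high agent is the
last listener. The agents could escape by letting the high agent speak last, but then they would
have compared their ranks, which Lemma~\ref{lem:ranks} forbids. The proofs are in
Appendix~\ref{app:bounds}.

\begin{theorem}[Agreement needs polynomial communication]
\label{thm:main}
Fix $k \ge 3$ and $\rho \in (0,1)$. There are $C, \varepsilon_0 > 0$, depending only on $k$ and
$\rho$, such that the following holds for every $0 < \varepsilon \le \varepsilon_0$. Let
\[
  c = \begin{cases}
    \bigl\lfloor C\,(\varepsilon \log^2(1/\varepsilon))^{-1/12} \bigr\rfloor & \text{if } k = 3,\\[3pt]
    \bigl\lfloor C\,(\varepsilon \log(1/\varepsilon))^{-m/(m+5)} \bigr\rfloor
      & \text{if } k \ge 4, \text{ where } m = \lfloor k/2 \rfloor - 1 .
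  \end{cases}
\]
There is a prior with $k$ labels under which every protocol of at most $c$ bits, with public and
private coins, reaches $\varepsilon$-agreement with probability at most $\rho$.
\end{theorem}

Since $m \ge (k-3)/2$, the exponent for $k \ge 4$ is at least $1 - 10/(k+7)$. Taking
$\rho < \tfrac12$ covers failure probability $\delta = \tfrac12$, the value that Aaronson fixes when
he discusses the question.

\begin{corollary}[Expected length, and two events]
\label{cor:variants}
Under the prior of Theorem~\ref{thm:main}, a protocol of variable length that reaches
$\varepsilon$-agreement with probability at least $2\rho$ sends at least $\rho c$ bits in
expectation. For $k = 3$, the theorem and this bound also hold if the agents need only agree within
$\varepsilon/2$ on the probabilities of the two events $\{O = 1\}$ and $\{O = 2\}$.
\end{corollary}

\section{Related Work}
\label{sec:related}

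Table~\ref{tab:related} lists the closest bounds, by what is predicted and which protocols they
cover.

\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{@{}llll@{}}
    \toprule
    Work & Prediction & Protocols & Bound \\
    \midrule
    \citet{aaronson2005} & one expectation & discretised announcements & $O(\varepsilon^{-2})$ bits \\
    \citet{collina2025tractable} & a vector & announcements & $O(\varepsilon^{-2})$ rounds \\
    \citet{aaronson2005} & one expectation & announcements & almost $\varepsilon^{-2}$ needed \\
    \citet{aaronson2005} & one expectation & all & $\Omega(\log(1/\varepsilon))$ bits \\
    This paper & $3$ labels & all & $\tilde\Omega(\varepsilon^{-1/12})$ bits \\
    This paper & $k \ge 4$ labels & all & $\tilde\Omega(\varepsilon^{-1+10/(k+7)})$ bits \\
    \bottomrule
  \end{tabular}
  \caption{Dependence on $\varepsilon$ for a fixed dimension and a fixed success probability. The
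  notation $\tilde\Omega$ hides a logarithmic factor.}
  \label{tab:related}
\end{table}

\emph{Agreement and collaborative prediction.} The model and the question are due to
\citet{aaronson2005}. \citet{collina2025tractable} replace Bayesian updating by calibration
conditions and treat vector-valued predictions. \citet{frongillo2023} and \citet{collina2025collab}
give conditions under which agreement makes the common prediction accurate. Our bound asks for no
accuracy, so it also applies to Bayesian protocols that promise both. \citet{nayebi2025} extends the
logarithmic lower bound to many agents and tasks. \citet{bedaywi2026} show that a protocol which
announces preferred actions can be long on decision problems of low communication complexity. That
result concerns one protocol, whereas ours concerns all of them.

\emph{Communication and advice.} We use the lower bound for integer comparison of \citet{viola2015}
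and \citet{braverman2016}. Lemma~\ref{lem:replica} follows a known pattern: bound the probability of
many simultaneous successes, and then absorb a conditioning event of exponentially small
probability. The pattern appears in the concentration bounds of \citet{impagliazzo2010} and in the
multi-instance method for algorithms with advice \citep{chung2020}. Here the advice is the earlier
transcript, and the instances are continuations that the protocol itself generates.

\emph{Constructions at many scales.} Superposing random bipartite graphs of very different degrees
is the method by which \citet{pyber1995} build graphs without regular subgraphs. Our lists use
scales in a similar way, since agreement resembles regularity of the rows and columns of a
rectangle.

\section{Limitations}
\label{sec:limitations}

\emph{Two labels.} We do not settle the question for a single probability. Our proof keeps the marks
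of the two agents in different coordinates. With one coordinate, Bob's messages about his own marks
can move Alice's posterior by an amount of order $c/J$. This is larger than the perturbation of
order $1/J$ on which the proof relies, and it might cancel it.

\emph{Exponents.} The constants $5$ and $12$ come partly from union bounds over the times of the
conversation, and we do not expect them to be optimal. Even for many labels, a gap remains between
our exponent, which is below one, and the exponent two of the known protocols.

\emph{The prior.} The inputs are extremely long and are correlated in an artificial way. The theorem
excludes a polylogarithmic guarantee for all priors, but natural priors may be easier. The agents
have no mediator, and they share no correlated randomness beyond their inputs and public coins.

\section{Conclusion}
\label{sec:conclusion}

For a label with at least three values, two Bayesians may need polynomially many bits in
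$1/\varepsilon$ to agree within $\varepsilon$, however they organise the conversation and even if
they accept a small constant chance of success. With a large fixed number of labels they may need
almost $1/\varepsilon$ bits. The cause is that each agent's attempt to remove a disagreement gives
the other new evidence, for which a short conversation cannot have prepared. The exact exponents,
and the case of two labels at constant success probability, are left open.

\appendix

\section{Proofs for Section~\ref{sec:prior}}
\label{app:prior}

We use the following result \citep{viola2015,braverman2016}. A public-coin protocol that decides
whether $s > t$, with error at most $1/3$ on every pair $s,t \in \{1,\dots,N\}$, needs
$\Omega(\log\log N)$ bits.

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
Consider the finite zero-sum game in which one player picks a pair $s \ne t$ and the other picks a
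deterministic $2c$-bit protocol together with a function $f$ from transcripts to $\{-1,1\}$. The
payoff to the second player is $f(\pi)\operatorname{sign}(s-t)$.

Suppose that the value exceeds $\gamma$. Then some public-coin protocol guesses the sign with
probability at least $(1+\gamma)/2$ on every pair $s \ne t$. A majority vote over $O(\gamma^{-2})$
runs, together with a public-coin equality test of $O(1)$ bits, decides whether $s > t$ with
$O(c/\gamma^2)$ bits. This is impossible for large $N$.

For such an $N$, the minimax theorem gives a law $Q$ with
$\lvert \E f(\pi)\operatorname{sign}(s-t) \rvert \le \gamma$ for all deterministic prot¬ocols and all
$f$. The absolute value is justified because $-f$ is also allowed. By averaging over coins, the
bound holds for randomised protocols. The indicator of $F$ is the average of the constant $1$ and a
function with values in $\{-1,1\}$, which proves the lemma.
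\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Fix $j$. For each $\pi$, the average $2^{-j}\sum_{e \in I_j}\beta_\pi(y_e)$ has mean $B_\pi$ and
variance at most $2^{-j}$. There are at most $2^{2c}$ transcripts and $\alpha_\pi \le 1$, so
\[
  \E \sum_\pi \alpha_\pi(x)\Bigl\lvert 2^{-j}\sum_{e \in I_j}\beta_\pi(y_e) - B_\pi \Bigr\rvert
  \le 2^{2c - j/2}.
\]
The left side is also at most $2$, by~\eqref{eq:tree} at the root. Averaging over $j$ gives the
bound
\[
  \frac1J \sum_{j \ge 0} \min\{2,\, 2^{2c - j/2}\} \le \frac{8c + 4}{J} \le \Delta .
\]
The second inequality has the same proof, since the variables $\beta_\pi(y_e)\sigma_{e,1}$ are
independent, centred and bounded in absolute value by $\beta_\pi(y_e)$.

For the last claim, condition on which agent is high and on that agent's rank. This pair has the
same law under $P$ and $P_0$. If Alice is high with rank $s$, the probability of $\pi$ is
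$\E[\alpha_\pi(x)\sum_e \omega_e\beta_\pi(y_e)]$ under $P$ and $\E[\alpha_\pi(x)B_\pi]$ under $P_0$,
so the first inequality applies. The case in which Bob is high is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Write $\E_0$ for expectation under $P_0$, and abbreviate $q = q(s)$, $B = B_\pi$, $S = S_\pi(x)$ and
$T = T_\pi(\bar x)$. Let
\[
  Z = \E_P[\beta_\pi(y) \mid x], \qquad \bar Z = \E_0[\beta_\pi(y) \mid x].
\]
The quantity $\bar Z$ depends only on $s$ and $\pi$. Given $x$, the transcript has probability
$\alpha_\pi(x)Z$ under $P$ and $\alpha_\pi(x)\bar Z$ under $P_0$. Under $P_0$, the part of this
probability on which Alice is high is $\alpha_\pi(x)\,qB$.

\emph{Exceptional events.} Let Alice append to the transcript one bit that says whether
$Z \ge \bar Z$. The last claim of Lemma~\ref{lem:sampling}, applied to this protocol, gives
$\E\sum_\pi \alpha_\pi(x)\lvert Z - \bar Z\rvert \le \Delta$. Together with the first two claims of
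that lemma, this yields
\[
  \E_0 \lvert Z/\bar Z - 1 \rvert \le \Delta, \qquad
  \E_0\bigl[\mathbf{1}\{s>t\}\,\lvert T - 1\rvert\bigr] \le \Delta, \qquad
  \E_0\bigl[\mathbf{1}\{s>t\}\,\lvert S_1 \rvert\bigr] \le \Delta,
\]
where $S_1$ is the first coordinate of $S$. Also $P_0(s > t \mid x,\pi) = qB/\bar Z$, so
$P_0(s > t,\ qB < \gamma\bar Z) \le \gamma$. By Markov's inequality, outside an event of probability
at most $4\gamma$, whenever Alice is high we have
\begin{equation}
  \lvert Z/\bar Z - 1\rvert,\ \ \lvert T - 1\rvert,\ \ \lvert S_1\rvert \;\le\; \Delta/\gamma
  \;\le\; \tfrac12, \qquad qB \ge \gamma \bar Z .
  \label{eq:good}
\end{equation}
In particular $T \le 2$ and $Z > 0$. It remains to define $g$ so that~\eqref{eq:good} and
$\lVert p_A - p_B\rVert_\infty \le 2\varepsilon$ imply $\lVert S - g\rVert_\infty \le \eta$.

By Bayes' rule, Alice's posterior mean of $\varphi^A$ under $P$ and her posterior probability of
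being high are
\[
  G = qBS/Z, \qquad H = qBT/Z .
\]
Let $G'$ and $H'$ be Bob's posterior mean of $\varphi^A$ and his posterior probability that Alice is
high, taken to be the prior values when $(y,\pi)$ has probability zero. They are functions of
$(y,\pi)$, and $\lVert G'\rVert_\infty \le H'$. The law of the label is affine in $\varphi$ with
slope $1/k^2$. Hence, with $\varepsilon' = 2k^2\varepsilon$, we have
$\lVert G - G'\rVert_\infty \le \varepsilon'$, and for $k \ge 4$ also
$\lvert H - H'\rvert \le \varepsilon'$.

\emph{The case $k \ge 4$.} Let $g = T\,G'/H'$, with the ratio read as $0$ when $H' = 0$.
By~\eqref{eq:good}, $H \ge \gamma/3$ and $T \le 3/2$. Since $S = T\,G/H$,
\[
  \lVert S - g\rVert_\infty
  \le T\,\frac{\lVert G - G'\rVert_\infty + \lvert H - H'\rvert\,\lVert G'/H'\rVert_\infty}{H}
  \le \frac{9\varepsilon'}{\gamma} \le \eta .
\]

\emph{The case $k = 3$.} Here $m = 1$. Let $g = G'\bar Z/(qB)$ when $qB > 0$, and $g = 0$ otherwise.
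Since $G\bar Z/(qB) = S\bar Z/Z$,
\[
  \lvert S - g\rvert
  \le \lvert S\rvert\,\Bigl\lvert 1 - \frac{\bar Z}{Z}\Bigr\rvert
    + \lvert G - G'\rvert\,\frac{\bar Z}{qB}
  \le \frac{2\Delta^2}{\gamma^2} + \frac{\varepsilon'}{\gamma}
  \le \frac{\eta}{2} + \frac{\eta}{9} \le \eta . \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:late}}
\label{app:late}

In this appendix the rank $s$ is fixed, $\mu = \mu_s$ and $\nu = \nu^\downarrow_s$. The node $v$ has
probability $A_vB_v$. Given $v$, the inputs are independent with laws $a_v\mu$ and $b_v\nu$. The law
of a continuation given $(x,v)$, and its law given $v$ alone, are
\[
  \kappa_x(y,\pi) = \nu(y)\,\frac{\alpha_\pi(x)\beta_\pi(y)}{\alpha_v(x)B_v}, \qquad
  \kappa(y,\pi) = \nu(y)\,\frac{A_\pi\beta_\pi(y)}{A_vB_v}.
\]
We consider only continuations with $\kappa(y,\pi) > 0$. Dividing gives
\begin{equation}
  \kappa_x(y,\pi) = \frac{a_\pi(x)}{a_v(x)}\,\kappa(y,\pi).
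  \label{eq:ratio}
\end{equation}
For any fixed input $\tilde y$ of Bob, \eqref{eq:tree} gives
\begin{equation}
  \E_{(y,\pi)\sim\kappa_x}\, b_\pi(\tilde y)
  \le \sum_{\pi \succeq v}\frac{\alpha_\pi(x)\beta_\pi(\tilde y)}{\alpha_v(x)B_v}
  = b_v(\tilde y).
  \label{eq:mean}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Draw $x \sim a_v\mu$ and then $z_1,\dots,z_r$ independently from $\kappa_x$. Let $w_r$ be the
probability that $(z_1,\dots,z_r)$ is separated for $x$. We have $a_v \le 1/A_v$, and
by~\eqref{eq:ratio} we have $\kappa_x(z) \le L\kappa(z)$ on $\cE$. So (i) gives
\begin{equation}
  w_r \le \frac{L^r}{A_v}\sum_{z_1,\dots,z_r}\ \prod_{i=1}^r\kappa(z_i)\;
  \mu\{x : (z_1,\dots,z_r)\text{ is separated for } x\}
  \le \frac{(\xi/8)^r}{A_v}.
  \label{eq:upper}
\end{equation}
If $v$ is the root, then $A_v = 1$ and $\Pr(\cE) = w_1 \le \xi/8$, which proves the claim.

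Now let $v$ be another node, and put $n = 2c$, so that $K = 16n/\xi$. Let
$h(x) = \kappa_x\{z : (x,z) \in \cE\}$. Fix $x$ with $h(x) \ge \xi$, and draw $2n$ independent
continuations from $\kappa_x$ conditioned on $\cE$. By (ii), for each $l$,
\[
  \E \sum_{i \ne l} D_x(z_l,z_i) \le \frac{2n}{K\xi} = \frac18 .
\]
So this sum exceeds $\tfrac12$ with probability at most $\tfrac14$. By Markov's inequality, with
probability at least $\tfrac12$ it exceeds $\tfrac12$ for at most $n$ indices $l$. In that case any
$n$ of the other continuations form a separated tuple. There are at most $4^n$ subsets of size $n$,
so by symmetry the first $n$ continuations are separated with probability at least $4^{-n}/2$.
Removing the conditioning,
\[
  w_n \ge \tfrac12\,(\xi/4)^n \Pr(h(x) \ge \xi \mid v).
\]
Comparing with~\eqref{eq:upper} and using~\eqref{eq:large},
\[
  \Pr(h(x) \ge \xi \mid v) \le \frac{2^{1-n}}{A_v} \le \frac{2^{1-c}}{\gamma} \le \xi .
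\]
Therefore $\Pr(\cE \mid v) = \E[h(x) \mid v] \le 2\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Let $v$ be a prefix of a transcript $\pi$ of positive probability. Call an input $\tilde y$
\emph{fresh} for $(v,\pi)$ if $v$ is the root or if $b_\pi(\tilde y) \ge K\,b_v(\tilde y)$. Call $v$
a \emph{rich} prefix of $\pi$ if the fresh inputs have probability at least $\gamma$ under the
posterior $b_\pi\nu$. The root is rich, and $\pi$ itself is not. Let $v^*$ be the longest rich
prefix, which is a function of $\pi$.

\emph{Step 1: reduction to a rich prefix.} Let $t$ be the rank of $y$, and let
$d_v = \E_{\nu_t}\beta_v / B_v$, so that $b_v(y) = a'_v(y)\,d_v$. We have
\[
  \frac{1}{b_v(y)} = \frac{\Pr(v)}{\Pr(v \mid y)}, \qquad
  \frac{1}{d_v} = \frac{\Pr(v)}{\Pr(v \mid t)} .
\]
Along the path, these likelihood ratios are nonnegative supermartingales given $y$ and given $t$,
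respectively. Apply Ville's inequality \citep{ville1939} to each of them from each of the $c$
starting times. Outside an event of probability at most $2c\xi = 2\gamma$,
\[
  b_{\pi_{u'}}(y) \ge \xi\, b_{\pi_u}(y) \quad\text{and}\quad d_{\pi_{u'}} \ge \xi\, d_{\pi_u}
  \qquad\text{for all } u \le u' \le c .
\]
When this holds, every $u$ with $0 \le u \le \tau = \tau_B$ satisfies
\[
  \frac{b_\pi(y)}{b_{\pi_u}(y)}
  = \frac{a'_\pi(y)}{a'_{\pi_\tau}(y)}\cdot\frac{d_\pi}{d_{\pi_\tau}}\cdot
    \frac{b_{\pi_\tau}(y)}{b_{\pi_u}(y)}
  \ge L\xi^2 = K .
\]
If moreover $\tau_B > \lvert v^*\rvert$, then $y$ is fresh for the prefix of length
$\lvert v^*\rvert + 1$. That prefix is not rich, and $y$ has law $b_\pi\nu$ given $\pi$, so this has
probability at most $\gamma$. Hence $\Pr(\tau_B > \lvert v^*\rvert) \le 3\gamma$.

Next, $\tau_A = \tau_B = u \ge 0$ is impossible. Indeed $u < c$ because $L > 1$. The agent who is
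silent at $\pi_u$ has the same density at $\pi_u$ and at $\pi_{u+1}$, which contradicts the
maximality of $u$ for that agent. So $\tau_A \le \tau_B \le \lvert v^*\rvert$ implies
$\tau_A < \lvert v^*\rvert$, and therefore $a_\pi(x) \le L\,a_{v^*}(x)$.

Finally, the transcripts with $A_\pi B_\pi < \gamma 2^{-c}$ have total probability at most $\gamma$.
For a node $v$, let $\cE_v$ be the event that
\[
  v \text{ is a rich prefix of } \pi, \quad A_\pi B_\pi \ge \gamma 2^{-c}, \quad
  a_\pi(x) \le L\,a_v(x), \quad \text{and Alice hits } g .
\]
We have shown that
\begin{equation}
  \Pr(\tau_A \le \tau_B,\ \text{Alice hits } g)
  \le 4\gamma + \sum_{\lvert v\rvert < c}\Pr(v)\Pr(\cE_v \mid v).
  \label{eq:reduction}
\end{equation}
It suffices to prove $\Pr(\cE_v \mid v) \le 4\xi$ for each $v$. Fix $v$. As $A_v \ge A_\pi$, we may
assume $A_v \ge \gamma 2^{-c}$.

\emph{Step 2: some new candidate is influential.} For $\pi \succeq v$, let
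\[
  W_\pi = \bigl\{(j,\tilde y) : 0 \le j < J,\ \tilde y \text{ is fresh for } (v,\pi),\
  2^j \le \Lambda\, b_\pi(\tilde y)\bigr\}.
\]
An index $e \in I_j$ is a \emph{witness} for $\pi$ if $(j,y_e) \in W_\pi$. This depends on $x$ only
through $\bar x$. Give the pair $(j,\tilde y)$ the mass $\lambda(j,\tilde y) = 2^j\nu(\tilde y)$.

For $0 \le u \le 2^J$, the powers $2^j \le u$ with $0 \le j < J$ sum to at least $u - 1$. On $\cE_v$
we have $\Lambda b_\pi \le \Lambda/B_\pi \le \Lambda 2^c/\gamma \le 2^{2c} \le 2^J$
by~\eqref{eq:large}. Richness then gives
\begin{equation}
  \lambda(W_\pi) \ge \sum_{\tilde y \text{ fresh}}\nu(\tilde y)\bigl(\Lambda b_\pi(\tilde y) - 1\bigr)
  \ge \Lambda\gamma - 1 = 2\log(1/p).
  \label{eq:mass}
\end{equation}

Let $\cE'$ be the part of $\cE_v$ on which $\pi$ has no witness. For $(x,z) \in \cE'$ and a
continuation $z'$, with transcripts $\pi$ and $\pi'$, put
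\[
  D_x(z,z') = \lambda(W_\pi \cap W_{\pi'})/\lambda(W_\pi).
\]
If $v$ is not the root, then by~\eqref{eq:mean} and Markov's inequality a fixed pair $(j,\tilde y)$
lies in $W_{\pi'}$ with $\kappa_x$-probability at most $1/K$. This gives condition (ii) of
Lemma~\ref{lem:replica}.

For condition (i), take a tuple with transcripts $\pi^1,\dots,\pi^r$ that is separated for some $x$.
At least half of the mass of each $W_{\pi^l}$ lies in none of the other sets. So
$W = \bigcup_l W_{\pi^l}$ has $\lambda(W) \ge r\log(1/p)$ by~\eqref{eq:mass}. The tuple can be
separated for $x$ only if $(j,y_e) \notin W$ for all $j$ and all $e \in I_j$. Under $\mu$ this has
probability
\[
  \prod_{j < J}\bigl(1 - \nu\{\tilde y : (j,\tilde y) \in W\}\bigr)^{2^j}
  \le \exp(-\lambda(W)) \le p^r .
\]
Lemma~\ref{lem:replica} gives $\Pr(\cE' \mid v) \le 2\xi$.

\emph{Step 3: its mark does not fit.} Let $\cE'' = \cE_v \setminus \cE'$. For $(x,z) \in \cE''$, let
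$e$ be the first witness for $\pi$ in a fixed order of $I$, and put
\[
  D_x(z,z') = b_{\pi'}(y_e)/b_\pi(y_e).
\]
If $v$ is not the root, \eqref{eq:mean} and freshness give
$\E_{z' \sim \kappa_x}D_x(z,z') \le b_v(y_e)/b_\pi(y_e) \le 1/K$. This is condition (ii).

For condition (i), fix a tuple $z_i = (y^i,\pi^i)$, $i \le r$, draw $x \sim \mu$ and condition on
$\bar x$. This fixes the witnesses, the totals $T_{\pi^i}(\bar x)$ and the targets
$g(\bar x,y^i,\pi^i)$. It leaves the marks independent and uniform. We may assume that each $\pi^l$
has a first witness $e_l$, that $T_{\pi^i}(\bar x) \le 2$ for all $i$, and that the nonnegative
matrix
\[
  M_{il} = \omega_{e_l}\, b_{\pi^i}(y_{e_l})
\]
satisfies $\sum_{i \ne l}M_{il} \le M_{ll}/2$ for all $l$. Otherwise the tuple is not separated,
whatever the marks.

By the definition of a witness, $M_{ll} \ge 1/(J\Lambda)$. Dividing each column of $M$ by its
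diagonal entry gives the identity plus a matrix whose column sums are at most $\tfrac12$. All
eigenvalues of the resulting matrix have modulus at least $\tfrac12$, so
\[
  \lvert\det M\rvert \ge (2J\Lambda)^{-r}.
\]
In particular no two columns of $M$ are equal, so the witnesses $e_l$ are distinct. It follows that
row $i$ of $M$ has sum at most $T_{\pi^i}(\bar x) \le 2$.

Condition also on the marks of all other entries. Fix one of the $m$ coordinates, and let
$\sigma \in \mathbb{R}^r$ collect that coordinate of $\sigma_{e_1},\dots,\sigma_{e_r}$. If Alice
hits $g$ in all $r$ continuations, then by~\eqref{eq:hit} the vector $M\sigma$ lies in a fixed cube
of side $2\eta$. Replace each coordinate of $\sigma$ by an independent uniform point of the interval
whose midpoint it is. The resulting vector $\tilde\sigma$ is uniform on $[-1,1]^r$, and
$\lVert M\tilde\sigma - M\sigma\rVert_\infty \le \eta$ by the bound on the row sums. So
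$M\tilde\sigma$ lies in a fixed cube of side $4\eta$. This has probability at most
\[
  \frac{(4\eta)^r}{2^r\,\lvert\det M\rvert} \le (4\eta J\Lambda)^r = p^{r/m}.
\]
The $m$ coordinates are independent, so the tuple is separated with probability at most $p^r$.
Lemma~\ref{lem:replica} gives $\Pr(\cE'' \mid v) \le 2\xi$.

Steps 2 and 3 give $\Pr(\cE_v \mid v) \le 4\xi$. The probabilities of the nodes at each depth sum to
one, so the right side of~\eqref{eq:reduction} is at most $4\gamma + 4c\xi = 8\gamma$.
\end{proof}

\section{Proofs for Section~\ref{sec:bounds}}
\label{app:bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Choice of parameters.} Let $\gamma = \rho/51$. The constants in asymptotic notation depend
only on $k$ and $\rho$. We have $p = \Theta(c^{-5})$ and $\Lambda = \Theta(\log c)$.

For $k \ge 4$, take $J = \lceil 24c/\gamma\rceil$, so that $1/\eta = \Theta(c^{1+5/m}\log c)$.

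For $k = 3$, take $J = \lceil 2304\,c^2\Lambda/(\gamma^2p)\rceil$. Then $J \ge 24c/\gamma$,
$1/\eta = \Theta(c^{12}\log^2 c)$, and
\[
  \frac{4\Delta^2}{\gamma^2} = \frac{576\,c^2}{\gamma^2J^2} \le \frac{p}{4J\Lambda} = \eta .
\]
In both cases $\log c \le \log(1/\varepsilon)$, so the value of $c$ in the theorem satisfies
$18k^2\varepsilon/\gamma \le \eta$ once $C$ is small enough. Since $c$ grows polynomially in
$1/\varepsilon$, we can then choose $\varepsilon_0$ so that~\eqref{eq:large} holds and
\begin{equation}
  k\lceil\log_2(1 + 1/\varepsilon)\rceil + \lceil\log_2(c+2)\rceil + 1 \le c .
  \label{eq:extra}
\end{equation}
Let $P$ be the prior of Section~\ref{sec:prior}, and fix a $c$-bit protocol. As noted in
Section~\ref{sec:setup}, we may assume that it has no public coins.

\emph{Passing to $P_0$.} Let $\cA$ be the event that $\lfloor p_{A,i}/\varepsilon\rfloor$ and
$\lfloor p_{B,i}/\varepsilon\rfloor$ differ by at most one for every label $i$. Then
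$\varepsilon$-agreement implies $\cA$, and $\cA$ implies
$\lVert p_A - p_B\rVert_\infty \le 2\varepsilon$. Put
\[
  \cA_A = \cA \cap \{\tau_A \le \tau_B\}, \qquad \cA_B = \cA \cap \{\tau_B \le \tau_A\}.
\]
Each of $\cA$, $\cA_A$ and $\cA_B$ is decided by the following extension of the protocol. Alice
sends her $k$ rounded probabilities and $\tau_A$, and Bob replies with one bit. The posteriors and
the two times always refer to the original transcript. By~\eqref{eq:extra} the extension has at most
$2c$ bits, so Lemma~\ref{lem:sampling} gives
\[
  P(\varepsilon\text{-agreement}) \le P(\cA) \le P_0(\cA) + \Delta
  \le P_0(\cA_A) + P_0(\cA_B) + \gamma .
\]

\emph{The high agent listens last.} Let $g$ be the target of Lemma~\ref{lem:window}. Under $P_0$,
given that Alice is high with rank $s$, the inputs are independent with laws $\mu_s$ and
$\nu^\downarrow_s$. Lemma~\ref{lem:window}, and Proposition~\ref{prop:late} averaged over $s$, give
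\[
  P_0(\cA_A,\ s > t) \le 4\gamma + 8\gamma = 12\gamma .
\]

\emph{The low agent listens last.} Two players who hold only $(s,t) \sim Q$ can privately sample
$x \sim \mu_s$ and $y \sim \nu_t$ and run the extension that decides $\cA_A$. This is a protocol of
at most $2c$ bits on the ranks, and it reproduces $P_0$. By Lemma~\ref{lem:ranks},
\[
  P_0(\cA_A,\ s < t) \le P_0(\cA_A,\ s > t) + \gamma \le 13\gamma .
\]
Hence $P_0(\cA_A) \le 25\gamma$. The construction and the property in Lemma~\ref{lem:ranks} are
unchanged when the agents are exchanged, so the same argument gives $P_0(\cA_B) \le 25\gamma$. The
probability of $\varepsilon$-agreement is therefore at most $51\gamma = \rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
Stop the protocol after $c$ bits. This does not change the posteriors on transcripts that had
already ended. By Theorem~\ref{thm:main}, the original protocol ends within $c$ bits and agrees with
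probability at most $\rho$. If it agrees with probability at least $2\rho$, it must send more than
$c$ bits with probability at least $\rho$, so its expected length is at least $\rho c$.

For $k = 3$, the three probabilities of each agent sum to one. So agreement within $\varepsilon/2$
on the first two labels implies $\varepsilon$-agreement.
\end{proof}

\end{document}
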